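# Exponentially Degenerate Tensor Problems for Optimization on a Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Xi and Zhang bounded the convergence rate of their Derivative-Free Geometric Algorithm (DFGA) in terms of a Łojasiewicz exponent $\theta$, and used the algorithm to compute Fiedler vectors of hypergraphs. We show that their sublinear bound is attained in this application, with $\theta$ exponentially close to one. For every multiple $n\ge16$ of eight, we construct a 4-uniform hypergraph with $n$ vertices and polynomially bounded integer weights whose Fiedler vector is unique up to sign and has $\theta=1-2^{-n/8}$. Unweighted hypergraphs of size $O(n^{11})$ have the same exponent. We also construct symmetric tensors of order three and dimension $n$, for multiples $n\ge 6$ of three, whose best rank-one approximations have $\theta=1-2^{-\Theta(n)}$. For weighted hypergraphs and for tensors, the order $2^{\Theta(n)}$ of $1/(1-\theta)$ is the largest possible. In each example, every run of DFGA that has bounded model Hessians and enters a certain open set has error of exact order $j^{-(1-\theta)/(2\theta-1)}$ after $j$ successful iterations.

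**AMS subject classifications:** 65K05, 90C30, 90C56, 15A69, 05C65

**Key words:** Spherical optimization, Łojasiewicz exponent, lower bound, Laplacian tensor, Fiedler vector, rank-one approximation, derivative-free optimization.

## 1 Introduction

We study how slowly a descent method can approach a global solution of

$$\min f(\mathbf x)\qquad\text{s.t. }\mathbf x\in\mathcal S^{n-1},\tag{1.1}$$

where $f$ is a form, that is, a homogeneous polynomial. Two instances concern us. The first is the Fiedler vector of the Laplacian tensor of a 4-uniform hypergraph [5], which is used for clustering and image segmentation. The second is the best rank-one approximation of a symmetric tensor of order three, which amounts to (1.1) with a cubic form. Both are among the motivating applications of the DFGA of Chen, Xi and Zhang [6], and the first supplies their largest experiments.

Write $\operatorname{grad}f(\mathbf x)=(I-\mathbf x\mathbf x^T)\nabla f(\mathbf x)$. Suppose that the iterates of DFGA converge to a stationary point $\mathbf x_*$ near which

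$$|f(\mathbf x)-f(\mathbf x_*)|^\theta\le\mu\|\operatorname{grad}f(\mathbf x)\|.\tag{1.2}$$

For bounded model Hessians and successful iterations, [6, Theorem 4.4] gives a linear rate if $\theta=\frac12$, and

$$\|\mathbf x_k-\mathbf x_*\|=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big)\tag{1.3}$$

if $\frac12<\theta<1$. Estimates of this kind go back to Attouch and Bolte [3]. Their strength depends on how large $\theta$ can be in the intended applications.

Earlier work on this question falls into three groups. The first gives small exponents for structured problems. Quadratic forms on a sphere, and hence Fiedler vectors of graphs, have $\theta=\frac12$ [13]. A linear term can raise this to $\frac34$ [10]. Chen, Pan and Qi [4] obtained $\theta=\frac12$ for a different, piecewise quadratic, hypergraph Laplacian. In deep matrix factorization, the worst value of $1/(1-\theta)$ is linear in the depth [8].

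The second group treats tensors. The estimate of D'Acunto and Kurdyka [7] implies $1/(1-\theta)\le2^{O(n)}$ for fixed order. Hu and Li [11] obtained an explicit sublinear rate for the higher order power method, and a linear rate for generic tensors. Espig and Khachatryan [9] gave examples of sublinear convergence in rank-one approximation.

The third group concerns unrestricted polynomials. The classical chain of squares $\sum_j(x_j^2-x_{j+1})^2$, with the last variable set to zero, has a minimum of exponentially high order; see Kollár [12, Example 1]. Homogenizing it gives a quartic form with $1/(1-\theta)=2^{\Omega(n)}$.

This chain settles neither of our instances. A Laplacian tensor is a nonnegative combination of fixed quartics in four variables, and the same weights also determine its normalization. For cubic forms, the chain has too high a degree. In fact, every strict local minimizer of a cubic polynomial on $\mathbb R^n$ is nondegenerate; see [2] for the structure of such minimizers. We know of no earlier superpolynomial lower bound on $1/(1-\theta)$ at global solutions of either problem.

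We prove exponential lower bounds for both. For hypergraphs, we construct weights for which the Fiedler objective reduces exactly to two copies of the chain of squares. This gives $1/(1-\theta)=2^{n/8}$ with $n=16,24,\dots$ vertices. For cubic forms, we iterate a quadratic map of the two-dimensional sphere whose orders of vanishing follow the Fibonacci recurrence. Finally, we show that at these solutions DFGA with bounded model Hessians attains (1.3) from an open set, however its interpolation points and admissible steps are chosen. For example, with 1000 vertices, the size of the largest experiment in [6], the error can decay like $j^{-1/(2^{125}-2)}$ in the number $j$ of successful iterations.

Section 2 describes the minimizers that occur in our examples. Sections 3 and 4 construct the hypergraphs and the tensors. Section 5 determines the convergence rate, and Section 6 concludes.

## 2 Geometry of a degenerate minimizer

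We write $f_*=f(\mathbf x_*)$. The notation $A\asymp B$ means that $cB\le A\le CB$ for some positive constants $c$ and $C$, which may depend on the instance.

**Definition 2.1.** *The exponent $\theta(f,\mathbf x_*)$ is the infimum of the $\theta\in[\frac12,1)$ for which (1.2) holds near $\mathbf x_*$. For even $N\ge4$, the point $\mathbf x_*$ is a minimizer of type $N$ if the sphere has analytic coordinates $(\xi,\zeta)$ centered at $\mathbf x_*$, with $\zeta$ scalar, such that*

$$f-f_*=\|\xi\|^2+\zeta^N.\tag{2.1}$$

**Lemma 2.1.** *Let $f$ be analytic and let $N\ge4$ be even. Suppose that $f-f_*\asymp\|\mathbf w\|^2+z^N$ in analytic coordinates $(\mathbf w,z)$ centered at $\mathbf x_*$, with $z$ scalar. Then $\mathbf x_*$ has type $N$, and $\theta(f,\mathbf x_*)=1-1/N$.*

*Proof.* The Hessian with respect to $\mathbf w$ is positive definite at the origin. The Morse lemma with parameter $z$ gives $f-f_*=\|\xi\|^2+g(z)$, where $g(z)$ is the minimum of $f-f_*$ over small $\mathbf w$. The hypothesis gives $g(z)\asymp z^N$, so $g=z^Ng_1$ with $g_1$ analytic and $g_1(0)>0$. Taking $\zeta=zg_1^{1/N}$ yields (2.1). Hence

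$$\|\operatorname{grad}f\|\asymp\|\xi\|+|\zeta|^{N-1}\ge c(f-f_*)^{1-1/N}.\tag{2.2}$$

The axis $\xi=0$ excludes every smaller exponent. □

For comparison, we record the known upper bound.

**Lemma 2.2.** *At a stationary point on $\mathcal S^{n-1}$ of a form of degree $m\ge3$, we have $1/(1-\theta(f,\mathbf x_*))\le m(3m-3)^{n-1}$.*

*Proof.* By [7], a real polynomial $P$ of degree at most $m$ in $n$ variables satisfies $|P|^\theta\le C\|\nabla P\|$ near any critical zero, with $1/(1-\theta)=m(3m-3)^{n-1}$. Apply this to $P=f-f_*-\frac m2f_*(\|\mathbf x\|^2-1)$. On the sphere, $P=f-f_*$ and $\nabla P=\operatorname{grad}f+m(f-f_*)\mathbf x$. Since $\theta<1$, the last term can be absorbed into the left side. □

## 3 Hypergraphs with a degenerate Fiedler vector

For $t\in\mathbb R^4$ with mean $\bar t$, put $\varphi(t)=\sum_{i=1}^4(t_i-\bar t)^4$. Consider a 4-uniform hypergraph with edge weights $w_E$ and degrees $d_v=\sum_{E\ni v}w_E$. Up to the choice of an orthonormal basis, the Fiedler problem [6, (5.2)] is

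$$\min f(\mathbf x)=\sum_Ew_E\,\varphi\big((Y_v)_{v\in E}\big)\quad\text{s.t. }\|\mathbf x\|=1,\ \ \sum_vd_v^{1/4}x_v=0,\tag{3.1}$$

where $Y_v=d_v^{-1/4}x_v$.

Our vertices will be grouped into classes. We first design the objective for vectors $Y$ that are constant on each class. We then show that variation within a class increases the objective.

### 3.1 A quartic form on the classes

Fix an integer $L\ge1$ and set

$$p=\tfrac{99}{100},\quad h=\tfrac1{200L},\quad\varepsilon=\tfrac{h^3}2,\quad\alpha=\tfrac{16}{1000},\quad\beta=\tfrac13+\tfrac{21}{16}\alpha,\quad\lambda=1+\tfrac{45}{16}\alpha.$$

Thus $\beta<\frac38$ and $\lambda=1.045$. The set of classes is $\mathcal A=\{\oplus,\ominus,\pm1,\dots,\pm L\}$. Give it the probability distribution $\pi_\oplus=\pi_\ominus=p/2$, $\pi_{\pm j}=h$.

For $y\in\mathbb R^{\mathcal A}$, define

$$\tilde y_a=y_a-\sum_b\pi_by_b,\qquad V=\sum_a\pi_a\tilde y_a^2,\qquad M_4=\sum_a\pi_a\tilde y_a^4,$$

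and write $\tilde y_\oplus=e+s$ and $\tilde y_\ominus=e-s$. Then

$$M_4=p(s^4+6s^2e^2+e^4)+h\sum_{j=1}^L(\tilde y_j^4+\tilde y_{-j}^4).\tag{3.2}$$

With the convention $\tilde y_{\pm(L+1)}=0$, the form that we want to produce is

$$R(y)=\beta p(6s^2e^2+e^4)+\beta h\sum_{j=1}^L\Big[(\tilde y_j^2-\varepsilon s\tilde y_{j+1})^2+(\tilde y_{-j}^2+\varepsilon s\tilde y_{-j-1})^2\Big].\tag{3.3}$$

By (3.2), $R=\beta(M_4-ps^4)+\beta h\Psi$, where

$$\Psi=\sum_{j=1}^{L-1}\Big[2\varepsilon s(\tilde y_{-j}^2\tilde y_{-j-1}-\tilde y_j^2\tilde y_{j+1})+\varepsilon^2s^2(\tilde y_{j+1}^2+\tilde y_{-j-1}^2)\Big].$$

For $\mathbf a=(a_1,\dots,a_4)\in\mathcal A^4$, put $y_{\mathbf a}=(y_{a_1},\dots,y_{a_4})$ and $\pi_{\mathbf a}=\prod_i\pi_{a_i}$. Let $T$ be the symmetric array with $\Psi=\sum_{\mathbf a}T(\mathbf a)\prod_iy_{a_i}$. The *marginal* of a symmetric array at $b$ is the sum of its entries with $a_1=b$.

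We define a symmetric array $W=W^1+W^2+W^3$ on $\mathcal A^4$ as follows.

1. For each ordered pair $(a,b)$, let $B_{ab}=\frac23\pi_a\pi_b$, multiplied by $1-\frac{3\beta}{4p}>0$ if $\{a,b\}=\{\oplus,\ominus\}$. For each two-element set $J\subset\{1,2,3,4\}$, add $B_{ab}/6$ to the entry of $W^1$ that has $a$ in the positions $J$ and $b$ elsewhere.
2. Let $W^2(\mathbf a)=\alpha\pi_{\mathbf a}-\frac89\beta hT(\mathbf a)$.
3. Let $W^3$ vanish except for the entries $W^3(a,a,a,a)=D_a$. Choose $D_a$ so that $W$ has marginal $261\pi_a^2/h$ at $a$.

**Lemma 3.1.** *We have $W^2>0$, $D_a\ge260\pi_a$, and*

$$\sum_{\mathbf a}W(\mathbf a)\varphi(y_{\mathbf a})=\lambda V^2+R(y).\tag{3.4}$$

*Moreover, for some positive integer $Q$, all entries of $QW$ are positive integers of size $O(L^{10})$.*

*Proof.* The coefficient of $y_a$ has absolute value at most $\pi_a/h$ in $\tilde y_{\pm j}$, and at most $2\pi_a$ in $s$. Therefore

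$$|T(\mathbf a)|\le2L(4\varepsilon h^{-3}+4\varepsilon^2h^{-2})\pi_{\mathbf a}\le8L\pi_{\mathbf a}.$$

Since $\frac89\beta h\cdot8L<\frac1{75}<\alpha$, we get $W^2>0$.

The coefficients of each of the linear forms $s$ and $\tilde y_{\pm j}$ sum to zero. Hence the sum of $T$ over any one index is zero. In particular, the marginal of $W^1+W^2$ at $a$ is at most $(\frac23+\alpha)\pi_a\le\pi_a$. As $\pi_a\ge h$, this gives $D_a\ge260\pi_a$.

We now prove (3.4). Since $\varphi(t,t,t',t')=\frac14(t-t')^4$ and $\sum_{a,b}\pi_a\pi_b(y_a-y_b)^4=2M_4+6V^2$, the contribution of $W^1$ is

$$V^2+\tfrac13M_4-\beta ps^4.$$

Expanding the fourth moment of a sum of independent centered variables gives

$$\sum_{\mathbf a}\pi_{\mathbf a}\varphi(y_{\mathbf a})=\tfrac{21}{16}M_4+\tfrac{45}{16}V^2.$$

The coefficient of $t_1t_2t_3t_4$ in $\varphi$ is $-\frac98$. Every other monomial omits a variable, so it vanishes when summed against $T$. Thus $\sum_{\mathbf a}T(\mathbf a)\varphi(y_{\mathbf a})=-\frac98\Psi$. The array $W^3$ contributes zero. The total is $\lambda V^2+\beta(M_4-ps^4)+\beta h\Psi$, as required.

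Finally, the entries of $W$ are $O(L)$, and their denominators divide a fixed multiple of $L^9$. The highest power of $L$ comes from the terms $h\varepsilon^2s^2\tilde y_{\pm j}^2$. □

### 3.2 Lifting to a hypergraph

The vertex set is $\mathcal A\times\{1,2,3,4\}\times\mathbb Z_q$, and the vertex $(a,i,g)$ belongs to class $a$. An edge of *pattern* $\mathbf a$ is a set $\{(a_i,i,g_i):1\le i\le4\}$. We use two constructions.

- **Weighted.** Take $q=1$, and give the edge of pattern $\mathbf a$ the weight $QW(\mathbf a)$.
- **Unweighted.** Take $q=\max_{\mathbf a}QW(\mathbf a)$. Include an edge of pattern $\mathbf a$, with weight one, if $g_1+\dots+g_4$ modulo $q$ lies in $\{0,\dots,QW(\mathbf a)-1\}$.

In both cases the edges of pattern $\mathbf a$ have total weight $q^3QW(\mathbf a)$. Let $\mathbb E_{\mathbf a}$ denote the average over these edges. Under this average, any three of the $g_i$ are independent and uniform. Every vertex of class $a$ therefore has degree $261q^2Q\pi_a^2/h$, and the objective of (3.1) is $q^3QF(Y)$, where

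$$F(Y)=\sum_{\mathbf a}W(\mathbf a)\,\mathbb E_{\mathbf a}\,\varphi\big((Y_v)_{v\in E}\big).$$

Given $Y$, let $y_a$ be its mean on class $a$, and put $u(a,i,g)=Y_{(a,i,g)}-y_a$. Let $v_a$ and $\kappa_a$ be the means of $u^2$ and $u^4$ on class $a$. Set $U=\sum_a\pi_av_a$, and let $V$ be computed from $y$ as before.

**Lemma 3.2.** *In both constructions, there is a constant $C$ such that, for all $Y$,*

$$R(y)+\tfrac1{20}U(V+U)\le F(Y)-\lambda(V+U)^2\le R(y)+CU(V+U).\tag{3.5}$$

*Proof.* On an edge of pattern $\mathbf a$, write $u_i=u(a_i,i,g_i)$. Let $c_i$ and $\tilde u_i$ be the deviations of $y_{a_i}$ and $u_i$ from their respective means over the edge. The edge contributes

$$\varphi(y_{\mathbf a})+\sum_i\partial_i\varphi(y_{\mathbf a})u_i+\Gamma,\qquad\Gamma=\sum_i(6c_i^2\tilde u_i^2+4c_i\tilde u_i^3+\tilde u_i^4).$$

Convexity of $\varphi$ and the inequality $\tilde u_i^2(c_i+2\tilde u_i)^2\ge0$ give, respectively,

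$$\Gamma\ge0\qquad\text{and}\qquad\Gamma\ge\sum_i(5c_i^2\tilde u_i^2-3\tilde u_i^4).\tag{3.6}$$

Let $m_i(a)$ be the mean of $u(a,i,\cdot)$, so that $\sum_im_i(a)=0$. The linear terms add up to

$$\sum_b\sum_im_i(b)\sum_{\mathbf a:\,a_i=b}W(\mathbf a)\partial_i\varphi(y_{\mathbf a}).$$

By symmetry, the innermost sum does not depend on $i$, so the whole expression is zero. Lemma 3.1 now gives

$$F(Y)=\lambda V^2+R(y)+\sum_{\mathbf a}W(\mathbf a)\mathbb E_{\mathbf a}\Gamma.\tag{3.7}$$

The upper bound in (3.5) follows. For the lower bound, we discard the nonnegative contribution of $W^2$ to the last sum and estimate the other two.

*The contribution of $W^1$.* Fix $(a,b)$, and let $\mathbb E$ average over the six sets $J$ and over the corresponding edges. Then $\mathbb E\sum_iu_i^2=2(v_a+v_b)$. Put $v_a'=\frac14\sum_im_i(a)^2\le v_a$ and $n_i=m_i(a)-m_i(b)$.

Given $J$, the mean of $\sum_iu_i$ is $\sum_{i\in J}n_i$. Since $\sum_in_i=0$, the square of this mean has average $\frac13\sum_in_i^2\le\frac83(v_a'+v_b')$. Pairwise independence of the $g_i$ gives

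$$\mathbb E\Big(\sum_iu_i\Big)^2\le\tfrac83(v_a'+v_b')+2(v_a-v_a'+v_b-v_b')\le\tfrac83(v_a+v_b).$$

Hence $\mathbb E\sum_i\tilde u_i^2\ge\frac43(v_a+v_b)$. Also $\mathbb E\sum_i\tilde u_i^4\le16\,\mathbb E\sum_iu_i^4=32(\kappa_a+\kappa_b)$.

On these edges $c_i^2=\frac14(y_a-y_b)^2$ for every $i$. By (3.6), the contribution of $W^1$ is therefore at least

$$\tfrac{20}9\sum_a\pi_av_aS_a-128\sum_a\pi_a\kappa_a,\qquad S_a=\frac3{2\pi_a}\sum_bB_{ab}(y_a-y_b)^2.\tag{3.8}$$

For $a=\pm j$, we have $S_a=V+\tilde y_a^2\ge V$. For $a\in\{\oplus,\ominus\}$,

$$S_a=V+(e\pm s)^2-\tfrac32\beta s^2\ge V+(e\pm s)^2-\tfrac23s^2\ge V-2e^2.$$

Since $pe=-h\sum_j(\tilde y_j+\tilde y_{-j})$, the Cauchy–Schwarz inequality gives $p^2e^2\le(1-p)(V-pe^2)$. Thus $e^2\le V/99$, and $S_a\ge\frac{97}{99}V$ for every class.

*The contribution of $W^3$.* For the pattern $(a,a,a,a)$, we have $\Gamma=\sum_i\tilde u_i^4$. The conditional mean of $\tilde u_i$ given $g_i$ is $X_i=\frac34u_i+\frac14m_i(a)$. Hence $u_i=\frac13(4X_i-\mathbb EX_i)$, which gives $\mathbb Eu_i^4\le(\frac53)^4\mathbb EX_i^4$. By Jensen's inequality,

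$$\mathbb E\Gamma\ge\sum_i\mathbb EX_i^4\ge4\big(\tfrac35\big)^4\kappa_a\ge\tfrac12\kappa_a.$$

So $W^3$ contributes at least $130\sum_a\pi_a\kappa_a$.

Finally, $\sum_a\pi_a\kappa_a\ge U^2$ and $\frac{20}9\cdot\frac{97}{99}>2.17$. The last sum in (3.7) is thus at least $2.17\,VU+2U^2$. Subtracting $\lambda(2VU+U^2)$ leaves at least $0.08\,VU+0.95\,U^2$, which proves (3.5). □

**Theorem 3.1.** *For every $L\ge1$, there are*

1. *a connected 4-uniform hypergraph with $n=8(L+1)$ vertices and positive integer weights of size $O(L^{10})$, and*
2. *a connected unweighted 4-uniform hypergraph with $O(L^{11})$ vertices,*

*for each of which (3.1) has exactly two global minimizers $\pm\mathbf x_*$. They have type $N=2^{L+1}$, and $\theta(f,\pm\mathbf x_*)=1-2^{-L-1}$.*

*Proof.* Both constructions have $8(L+1)q$ vertices, so the size bounds follow from Lemma 3.1.

The classes have equal size, and $\sqrt{d_v}$ is proportional to $\pi_a$ on class $a$. The constraints of (3.1) therefore say that $\sum_a\pi_ay_a=0$ and that $V+U$ equals a fixed positive number. Up to a positive factor, the objective is the scale-invariant quotient $F/(V+U)^2$.

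By Lemma 3.2, this quotient is at least $\lambda$, with equality exactly when $u=0$ and $R(y)=0$. In (3.3), $R=0$ forces $y_{\pm L}=0$, and then successively $y_{\pm j}=0$ for all $j$. Hence $e=0$ and only $s$ is free. This gives exactly two minimizers. The minimum is positive, so no nonconstant $Y$ has $F(Y)=0$, and the hypergraph is connected.

Near the minimizer with $s>0$, rescale $Y$ so that $s=1$. Then $u$ and $y_{\pm1},\dots,y_{\pm L}$ are analytic coordinates on the feasible sphere. Put $z=y_1$, and let $\mathbf w$ consist of

$$u,\qquad e=-\frac hp\sum_{j=1}^L(y_j+y_{-j}),\qquad y_j^2-\varepsilon y_{j+1},\qquad y_{-j}^2+\varepsilon y_{-j-1}\quad(1\le j<L).$$

The linear parts of $(\mathbf w,z)$ are independent, so these are again coordinates. The axis $\mathbf w=0$ is the curve

$$u=0,\qquad y_{\pm j}=\pm\varepsilon(z/\varepsilon)^{2^{j-1}},$$

because this curve satisfies all the equations of the axis. Consequently $y_{\pm L}=\pm\varepsilon(z/\varepsilon)^{2^{L-1}}+O(\|\mathbf w\|)$. From (3.3) and (3.5),

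$$f-f_*\asymp\|\mathbf w\|^2+y_L^4+y_{-L}^4\asymp\|\mathbf w\|^2+z^{2^{L+1}}.$$

Lemma 2.1 applies, and the other minimizer follows by symmetry. □

In the weighted case $N=2^{n/8}$. Lemma 2.2, applied in $n-1$ variables, gives $1/(1-\theta)\le4\cdot9^{n-2}$ for every instance of (3.1) with $n$ vertices. The worst case is therefore $2^{\Theta(n)}$ along these values of $n$.

## 4 Tensors of order three

We use the quadratic map

$$H(a,b,c)=(a^2+b^2-c^2,\ 2ac,\ 2bc),\qquad\|H(\mathbf v)\|=\|\mathbf v\|^2.$$

It is an instance of the classical Hopf construction; see [14]. For unit vectors,

$$1-\langle H(\omega),\omega'\rangle=\tfrac12\|H(\omega)-\omega'\|^2.\tag{4.1}$$

Thus, on a product of spheres, a cubic expression can act as the square of a quadratic residual. Problem (1.1) has only one norm constraint, so we need the following lemma to fix the norms of the separate blocks.

**Lemma 4.1.** *For $L\ge1$ and $\mathbf r=(r_1,\dots,r_{L+1})$, let*

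$$P(\mathbf r)=r_1(1-\|\mathbf r\|^2)+\tfrac1{20}\sum_{j=1}^Lr_j^2r_{j+1}.$$

*Then $P$ has a unique maximizer $\mathbf r^*$ on the closed unit ball. It is an interior point, all its entries are positive, and $\nabla^2P(\mathbf r^*)$ is negative definite.*

*Proof.* Let $c_0=\max_{0\le t\le1}t(1-t^2)=2/(3\sqrt3)$. The maximum of $P$ is at least $c_0$, so every maximizer satisfies

$$r_1(1-\|\mathbf r\|^2)\ge c_0-\tfrac1{20}>\tfrac45c_0\ge\tfrac45\|\mathbf r\|(1-\|\mathbf r\|^2).$$

It therefore has $r_1>\frac3{10}$ and lies in the convex set where $\|\mathbf r\|<1$ and $r_1>\frac45\|\mathbf r\|$. On this set, the second derivative in a unit direction $\mathbf v$ is at most

$$-2r_1-4v_1\mathbf r^T\mathbf v+\tfrac6{20}\|\mathbf r\|\le2\|\mathbf r\|-4r_1+\tfrac3{10}\|\mathbf r\|<0.$$

This proves uniqueness and nondegeneracy. With $r_{L+2}=0$, stationarity gives $r_j(40r_1-2r_{j+1})=r_{j-1}^2$ for $2\le j\le L+1$. The factor in parentheses is positive, so all entries are positive by induction. □

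Fix positive rationals $\gamma\le\frac1{16}$ and $\gamma'$ with $\gamma^2+\gamma'^2=1$, for example $\gamma=\frac{80}{1601}$ and $\gamma'=\frac{1599}{1601}$. Let $O$ be the rotation about the third axis that takes $\mathbf e_1$ to $(\frac45,\frac35,0)$. Define

$$H_0(a,b)=O\,H(a,\gamma'b,\gamma b),$$

so that $\|H_0(\mathbf v)\|=\|\mathbf v\|^2$ on $\mathbb R^2$. Let $\mathrm{Fib}_j$ be the Fibonacci numbers, with $\mathrm{Fib}_1=\mathrm{Fib}_2=1$.

**Lemma 4.2.** *Let $\bar\omega_1(z)=H_0(\cos z,\sin z)$ and $\bar\omega_{j+1}=H(\bar\omega_j)$. Write $\bar\omega_j=(a_j,b_j,c_j)$. Then $a_j>0$, and $c_j$ equals $(\sin z)^{2\,\mathrm{Fib}_j}$ times a positive analytic function of $z$.*

*Proof.* We have $\bar\omega_1=O(1-2\gamma^2\sin^2z,\ \gamma\sin2z,\ 2\gamma\gamma'\sin^2z)$. Hence $a_1,b_1>0$ and $c_1=2\gamma\gamma'\sin^2z\le\frac18$. Since each $\bar\omega_j$ is a unit vector,

$$a_{j+1}=1-2c_j^2,\qquad c_2=2b_1c_1,\qquad c_{j+2}=4a_jc_jc_{j+1}.$$

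Induction gives $0\le c_j\le\frac14$ and $a_j>0$. The last two identities then give the factorization. □

Now split $\mathbf x\in\mathbb R^{3L+3}$ into $\mathbf v_0\in\mathbb R^2$, $\mathbf v_1,\dots,\mathbf v_L\in\mathbb R^3$ and $t\in\mathbb R$. Put $\mathbf v_{L+1}=t\mathbf e_1$, and define the cubic form

$$f(\mathbf x)=-\langle H_0(\mathbf v_0),\mathbf v_1\rangle-\tfrac1{20}\sum_{j=1}^L\langle H(\mathbf v_j),\mathbf v_{j+1}\rangle.\tag{4.2}$$

It has $O(L)$ monomials, and its coefficients come from a fixed finite set of rationals.

**Theorem 4.1.** *For $L\ge1$ and $n=3L+3$, the form (4.2) has exactly two global minimizers on $\mathcal S^{n-1}$. Both have type $N=4\,\mathrm{Fib}_L$ and exponent $1-1/N$.*

*Proof.* Let $r_j=\|\mathbf v_j\|$, so that $r_0^2=1-\|\mathbf r\|^2$. The Cauchy–Schwarz inequality gives $f\ge-P(\mathbf r)\ge-P(\mathbf r^*)$.

Equality requires $\mathbf r=\mathbf r^*$, and then all blocks are nonzero by Lemma 4.1. Write $\omega_j=\mathbf v_j/r_j$ and $\omega_0=(\cos z,\sin z)$. Given $\mathbf r=\mathbf r^*$, equality holds exactly when $\omega_j=\bar\omega_j(z)$ for $1\le j\le L+1$. Now $\omega_{L+1}=\pm\mathbf e_1$, while $a_{L+1}=1-2c_L^2>0$. So the last of these conditions means that $t>0$ and $c_L(z)=0$. By Lemma 4.2, $z=0$ or $z=\pi$ modulo $2\pi$. The two resulting minimizers are exchanged by the symmetry $\mathbf v_0\mapsto-\mathbf v_0$.

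Near the minimizer with $z=0$, Lemma 4.1 and (4.1) give

$$f-f_*\asymp\|\mathbf r-\mathbf r^*\|^2+\|\omega_1-\bar\omega_1(z)\|^2+\sum_{j=1}^{L-1}\|\omega_{j+1}-H(\omega_j)\|^2+\|H(\omega_L)-\mathbf e_1\|^2.\tag{4.3}$$

Choose analytic charts $\chi_j$ of $\mathcal S^2$ near $\bar\omega_j(0)$. Let $\mathbf w$ consist of $\mathbf r-\mathbf r^*$ and of $\chi_j(\omega_j)-\chi_j(\bar\omega_j(z))$ for $1\le j\le L$. Then $(\mathbf w,z)$ are analytic coordinates on $\mathcal S^{n-1}$.

Since $H$ is Lipschitz on $\mathcal S^2$, induction on $j$ shows that the sum of all terms of (4.3) except the last is $\asymp\|\mathbf w\|^2$. The last term is four times the square of the third entry of $\omega_L$, and that entry is $c_L(z)+O(\|\mathbf w\|)$. Thus $f-f_*\asymp\|\mathbf w\|^2+z^{4\,\mathrm{Fib}_L}$, and Lemma 2.1 applies. □

Because $f$ is odd, its global minimizers maximize $|f|$, so they give the best rank-one approximations of the associated symmetric tensor. Lemma 2.2 bounds $1/(1-\theta)$ by $3\cdot6^{n-1}$ for every cubic form. The worst case is again $2^{\Theta(n)}$ along these dimensions. Quadratic forms have $\theta=\frac12$, so three is the lowest order at which this happens.

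## 5 Convergence analysis

We consider infinite runs of DFGA [6, Algorithm 3.1] in exact arithmetic, under the assumption used in [6].

**Assumption 5.1.** *The Hessians of the interpolation models have norm at most $M$.*

An iteration is *successful* if its trial point is accepted. The next lemma collects what we need from [6]. Inequality (5.1) strengthens the primary descent condition of Absil, Mahony and Andrews [1].

**Lemma 5.1.** *Let $f$ be a form. There is $\sigma>0$, depending only on $f$, $M$ and the parameters of DFGA, such that every run under Assumption 5.1 satisfies*

$$f(\mathbf x_k)-f(\mathbf x_{k+1})\ge\sigma\|\mathbf x_{k+1}-\mathbf x_k\|\max\big\{\|\operatorname{grad}f(\mathbf x_k)\|,\ \|\mathbf x_{k+1}-\mathbf x_k\|\big\}.\tag{5.1}$$

*For all sufficiently large successful $k$, the left side is also at least a fixed positive multiple of $\|\operatorname{grad}f(\mathbf x_k)\|^2$.*

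*Proof.* Both sides of (5.1) vanish at an unsuccessful iteration. At a successful one, let $\mathbf g_k$, $\mathbf d_k$ and $\Delta_k$ be the model gradient, the step and the radius. With the constants of [6], its inequalities (3.15) and (4.21) and the radius rule give

$$f(\mathbf x_k)-f(\mathbf x_{k+1})\ge\eta c_2\|\mathbf g_k\|\|\mathbf d_k\|,\qquad\|\mathbf x_{k+1}-\mathbf x_k\|\le\|\mathbf d_k\|\le\Delta_k\le\tau\|\mathbf g_k\|.$$

If $\Delta_k\le\varrho$, the interpolation set is $\Lambda$-poised, and $\|\operatorname{grad}f(\mathbf x_k)\|\le(1+\kappa_{eg}\tau)\|\mathbf g_k\|$ by [6, Lemma 4.2]. Otherwise $\|\mathbf g_k\|>\varrho/\tau$, and a bound of the same form holds because $\operatorname{grad}f$ is bounded. This proves (5.1).

By [6, Corollary 4.1 and Lemma 4.8], there is $\varsigma>0$ with $\|\mathbf x_{k+1}-\mathbf x_k\|\ge\varsigma\|\operatorname{grad}f(\mathbf x_k)\|$ for all large successful $k$. The second claim follows. □

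**Lemma 5.2.** *Let $\mathbf x_*$ be a global minimizer of type $N$, and let $\sigma>0$. There is an open subset $\mathcal O$ of the sphere, with positive density at $\mathbf x_*$, such that every sequence satisfying (5.1) that enters $\mathcal O$ stays in $\mathcal O$. After $j$ further nonzero steps, the coordinate $\zeta$ of (2.1) satisfies*

$$|\zeta|\ge c(1+j)^{-1/(N-2)},$$

*where $c>0$ depends on the point of entry.*

*Proof.* Choose $R_0>0$ so that, within distance $2R_0$ of $\mathbf x_*$, the coordinates (2.1) are bi-Lipschitz and (2.2) holds. Let $\mathcal V$ be the part of this neighborhood where $f<f_*+\delta$. For small $\delta$, the set $\mathcal V$ lies within distance $R_0$ of $\mathbf x_*$. By (5.1) and global minimality, a step from $\mathcal V$ has length at most $\sqrt{\delta/\sigma}$, which is less than $R_0$ for small $\delta$. Hence the sequence cannot leave $\mathcal V$.

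Consider a nonzero step in $\mathcal V$, of length $\ell$ in the coordinates $(\xi,\zeta)$. Put $r=\|\xi\|$, and mark values after the step by $+$. By (5.1), (2.2) and the convexity of $\zeta^N$,

$$\sigma_1\ell\max\{r,\ell\}\le r^2-r_+^2+N|\zeta|^{N-1}\ell,\tag{5.2}$$

where $\sigma_1>0$ does not depend on $\delta$. Define

$$A=4/\sigma_1,\qquad\Phi=|\zeta|-Ar,\qquad\mathcal O=\{\mathbf x\in\mathcal V:\Phi>0\}.$$

Near $\mathbf x_*$, the set $\mathcal O$ is an open double cone in these coordinates, so it has positive density. Suppose that the step starts in $\mathcal O$.

If $\sigma_1\max\{r,\ell\}\ge2N|\zeta|^{N-1}$, then (5.2) gives

$$\tfrac12\sigma_1\ell\max\{r,\ell\}\le r^2-r_+^2\le2r(r-r_+).$$

Thus $\ell\le A(r-r_+)$, and $\Phi_+\ge\Phi-\ell+A(r-r_+)\ge\Phi$.

Otherwise both $r$ and $\ell$ are less than $(2N/\sigma_1)|\zeta|^{N-1}$. For small $\delta$, this implies $Ar\le|\zeta|/2$, so $|\zeta|\le2\Phi$. Therefore

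$$\Phi_+\ge\Phi-(1+A)\ell\ge\Phi-C_1\Phi^{N-1},$$

with $C_1$ independent of $\delta$.

Decrease $\delta$ so that $C_1\Phi^{N-2}\le\frac12$ on $\mathcal O$. In both cases $\Phi_+>0$, and

$$\Phi_+^{2-N}\le\Phi^{2-N}(1-C_1\Phi^{N-2})^{2-N}\le\Phi^{2-N}+C_2$$

for a constant $C_2$. Summing over the steps and using $|\zeta|\ge\Phi$ completes the proof. □

**Theorem 5.1.** *Let $\mathbf x_*$ be a global minimizer of type $N$ of a form on a sphere, such as those in Theorems 3.1 and 4.1. Fix $M$ and the parameters of DFGA. Then there is an open set $\mathcal O$, with positive density at $\mathbf x_*$, such that every run under Assumption 5.1 with an iterate in $\mathcal O$ converges to $\mathbf x_*$. If $j_k$ is the number of successful iterations before iteration $k$, then, as $k\to\infty$,*

$$\|\mathbf x_k-\mathbf x_*\|\asymp j_k^{-\frac1{N-2}},\qquad f(\mathbf x_k)-f_*\asymp j_k^{-\frac N{N-2}}.\tag{5.3}$$

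*The constants may depend on the run.*

*Proof.* Take $\sigma$ from Lemma 5.1 and $\mathcal O$ from Lemma 5.2. By (2.2), $\mathcal O$ contains no stationary point. Since $\liminf_k\|\operatorname{grad}f(\mathbf x_k)\|=0$ by [6, Theorem 4.2], we have $j_k\to\infty$. Lemma 5.2 and (2.1) give both lower bounds in (5.3).

Let $E_j>0$ be the value of $f-f_*$ after the $j$th successful iteration, and put $\nu=1-2/N$. Lemma 5.1 and (2.2) give $E_j-E_{j+1}\ge cE_j^{1+\nu}$ for large $j$. By convexity,

$$E_{j+1}^{-\nu}-E_j^{-\nu}\ge\nu E_j^{-1-\nu}(E_j-E_{j+1})\ge\nu c.$$

Hence $E_j=O(j^{-1/\nu})$. Finally, (2.1) gives $\|\mathbf x-\mathbf x_*\|=O((f-f_*)^{1/N})$ in $\mathcal O$. This proves both upper bounds. □

For $\theta=1-1/N$, we have $\frac{1-\theta}{2\theta-1}=\frac1{N-2}$. So (5.3) has exactly the exponent of (1.3). Since $j_k\le k$, these runs need at least a constant times $\epsilon^{-(N-2)}$ iterations, and as many function evaluations, to come within a small distance $\epsilon$ of the solution. DFGA samples its initial points uniformly, so it starts in $\mathcal O$ with positive probability.

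## 6 Conclusions

The exponent in the sublinear estimate for DFGA cannot be improved, even for the Fiedler problem (3.1) with a solution that is unique up to sign. For weighted 4-uniform hypergraphs and for symmetric tensors of order three, $1/(1-\theta)$ can be exponential in the dimension at every global solution. This matches the known upper bound up to the constant in the exponent. For unweighted hypergraphs with $n$ vertices, we obtain $2^{\Omega(n^{1/11})}$ for infinitely many $n$.

The examples are specially constructed and are consistent with linear convergence for generic data. The rate lower bound covers every method satisfying (5.1), but it is not an oracle lower bound for arbitrary algorithms. We have not determined the optimal bases of the exponentials, or whether unweighted hypergraphs can reach $2^{\Omega(n)}$.
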